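# The Normalized Cut of Graph Powers and the Price of the Two-Step Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

In their applications, Gedeon, Parker, Campion and Aldworth anneal toward the normalized cut of the two-step graph $G^2$ in place of that of the given graph $G$. We measure what this can cost. Suppose that loops carry at least a fraction $\alpha$ of every degree, and that every bipartition of $G$ has normalized cut at least $\kappa$, where $\kappa\le\alpha$ and $\kappa<1-\alpha$. We find the smallest possible normalized cut of $G^2$ exactly, and that of $G^t$ up to a factor $1-\kappa^2/(1-\alpha)^2$, uniformly in $t$. In the limit of small cuts we obtain the optimal constant in the Kwok–Lau bound on the expansion of graph powers. In the same limit, the optimal bipartition of $G^2$ misses the optimum of $G$ by a worst-case factor $1/(3\alpha)+O(1)$. A majority vote lowers this to $2/(1+\alpha)$, and no local correction does better.

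*Key words:* Clustering, normalized cut, graph powers, expansion.

## 1 Introduction

Let $G$ be a finite graph on a vertex set $V$, with a symmetric matrix $W$ of nonnegative weights whose entries sum to one. Loops are allowed. Put $links(A,B)=\sum_{i\in A,j\in B}w_{ij}$ and $d(A)=links(A,V)$. Let $D$ be the diagonal matrix of the degrees, assumed positive, and let $R=D^{-1}W$. The *power* $G^t$ is the graph with weights $DR^t$. If $cut_t(A)$ denotes the weight in $G^t$ between $A$ and its complement, the normalized cut of Shi and Malik [2] is

$$Ncut_t(A)=\frac{cut_t(A)}{d(A)(1-d(A))},\qquad \kappa_t=\min_{\emptyset\ne A\ne V}Ncut_t(A).$$

We call $G$ *$\alpha$-lazy* if $w_{ii}\ge\alpha\,d(i)$ for every $i$.

Gedeon, Parker, Campion and Aldworth [1] attach a graph to each joint distribution $p(X,Y)$, and show that the zero temperature optimum of an annealing problem is its normalized $N$-cut. To start from a given graph they must construct $p$. Their general construction uses $|V|^2$ states of $X$, so in both applications they simply take $p=W$, which is equation (16) of [1]. The graph attached to this choice is $G^2$. They argue informally that clusters are less pronounced in $G^2$, and they give no bound on the error.

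The inequality $\kappa_t\le t\kappa_1$ is elementary. The difficulty is in the other direction. Bauer and Jost [3] used the Cheeger constants of the graphs $G^t$ to estimate eigenvalues. The best general lower bound that we know is due to Kwok and Lau [4]: the Cheeger constant $\phi$ of a regular $\frac12$-lazy graph satisfies

$$\phi(G^t)\ge\tfrac1{20}\Big(1-(1-\phi(G))^{\sqrt t}\Big).$$

Their proof rests on the chord inequality of Lovász and Simonovits [5]. Iterating that inequality with no further loss gives, for small $\phi$, the growth factor $E|\epsilon_1+\dots+\epsilon_t|$, where the $\epsilon_i$ are fair signs. This factor is $1$ for $t=2$, so it detects no growth in the case needed for [1].

We show that the true factor is $E|\epsilon_1+\dots+\epsilon_{2t}|$. It equals $3/2$ for $t=2$ and $15/8$ for $t=3$, and it is asymptotic to $2\sqrt{t/\pi}$. More generally, when $\kappa\le\alpha$ and $\kappa<1-\alpha$, a biased walk on a path is extremal up to a factor $1-\kappa^2/(1-\alpha)^2$, for all $t$ at once. For odd $t$ laziness can be dropped, and the factor becomes $1-\kappa$. For $t=2$ we find the exact minimum.

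The iteration in our proof follows the curve method of [5] and the evolving sets of Morris and Peres [6], which Montenegro [7] applied to the normalized cut. It can also be read as a comparison of experiments in the sense of Blackwell [8]. The improvement comes from the inequality that we iterate. It bounds the weight between two different sets by uncrossing them.

For two clusters the analysis suggests the following procedure.

1. **Input:** an $\alpha$-lazy graph with $0<\alpha<1$, so that $R=\alpha I+(1-\alpha)Q$.
2. **Output:** a bipartition of $G$.
3. **Algorithm:**
   - Find a set $S$ minimizing $Ncut_2$. This is the target of the annealing in [1].
   - Let $B=\{i:(Q1_S)(i)>1/2\}$.
   - Return whichever of $S$, $S\cap B$, $S\cup B$ has the smallest $Ncut_1$.

Our statements concern the global optimum $S$, and not the ability of annealing to reach it.

Section 2 collects elementary facts. Section 3 treats bipartitions of powers, and section 4 treats $N$ clusters. Section 5 analyzes the approximation of [1] and the procedure above. Two longer proofs are deferred to the Appendix.

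## 2 Preliminaries

### 2.1 Powers of a graph

Write $\sigma(x)=x(1-x)$ and $\langle a,b\rangle=\sum_i d(i)a(i)b(i)$. The operator $R$ is self-adjoint, and $cut_t(A)=\langle 1_A,(I-R^t)1_A\rangle$. In particular

$$cut_2(A)=\langle g,1-g\rangle,\qquad g=R1_A. \tag{1}$$

If $G$ is $\alpha$-lazy, the matrix $Q$ above is the walk of another graph with the same degrees. The spectrum of $R$ therefore lies in $[2\alpha-1,1]$. On this interval $1-\lambda^t\le t(1-\lambda)$, and $\alpha(1-\lambda^k)\le1-\lambda^t$ for $k\le t$. Hence

$$cut_t(A)\le t\,cut_1(A),\qquad \alpha\,cut_k(A)\le cut_t(A)\quad(k\le t). \tag{2}$$

For two sets put

$$\psi(A,B)=links(A,B^c)+links(A^c,B)=d(A)+d(B)-2\,links(A,B).$$

Expanding over the four sets $A\cap B$, $A\setminus B$, $B\setminus A$, $(A\cup B)^c$ gives the standard uncrossing identity

$$\psi(A,B)=cut_1(A\cap B)+cut_1(A\cup B)+links(A\setminus B,A\setminus B)+links(B\setminus A,B\setminus A). \tag{3}$$

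We also use the familiar facts that, in any graph, $cut(A)+cut(B)$ is at least $cut(A\cap B)+cut(A\cup B)$ and at least $cut(A\setminus B)+cut(B\setminus A)$.

### 2.2 The biased walk

For $0\le\alpha<1$ and $0\le\kappa\le1-\alpha$, let $\Sigma_t$ be the sum of $t$ independent steps in $\{-1,0,1\}$ with probabilities

$$p_0=\alpha,\qquad p_{\pm1}=\frac{1-\alpha\pm\kappa}{2}. \tag{4}$$

Define

$$F_t(\kappa)=P(\Sigma_t>0)-P(\Sigma_t<0).$$

For a word $\omega\in\{-1,0,1\}^t$ let $p_\omega$ be the product of the probabilities of its letters. We have $p_\omega\ge p_{-\omega}$ whenever the letters have a nonnegative sum. Thus

$$\sum_\omega\min\{p_\omega,p_{-\omega}\}=1-F_t(\kappa). \tag{5}$$

Let $M_k$ denote $F_k$ for $\alpha=0$, with $M_0=0$. Conditioning on the number $K$ of nonzero steps, which is binomial with parameters $t$ and $1-\alpha$, gives

$$F_t(\kappa)=E\,M_K\Big(\frac{\kappa}{1-\alpha}\Big). \tag{6}$$

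Differentiating with respect to the bias of one step at a time gives

$$\frac{M_k'(h)}{k}=\binom{2j}{j}4^{-j}\,(1-h^2)^{\lfloor (k-1)/2\rfloor},\qquad j=\lfloor k/2\rfloor .$$

The right side is nonincreasing in $h$ and in $k$. So $F_t$ is concave with $F_t(0)=0$, and $M_k\ge(k/t)M_t$ for $k\le t$.

The growth factor in our results is

$$c_t=c_t(\alpha):=F_t'(0)=\sum_{k=1}^t\binom tk\alpha^{t-k}(1-\alpha)^{k-1}M_k'(0)=\frac{E|\Sigma_t|}{1-\alpha}, \tag{7}$$

where the expectation is taken at $\kappa=0$. For example $c_2=1+\alpha$. For $\alpha=1/2$ each step is the average of two fair signs, so $c_t=E|\epsilon_1+\dots+\epsilon_{2t}|=2t\binom{2t}{t}4^{-t}$.

## 3 The normalized cut of a power

The following Theorem is our main result.

**Theorem 1** *Let $t\ge1$ and $\kappa>0$.*

*(a) Let $\kappa\le\alpha$ and $h:=\kappa/(1-\alpha)<1$, where $0<\alpha<1$. Every $\alpha$-lazy graph with $\kappa_1\ge\kappa$ satisfies*

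$$\kappa_t\ \ge\ F_t\big((1-h^2)\kappa\big)\ \ge\ (1-h^2)F_t(\kappa).$$

*(b) Let $t$ be odd and $\kappa<1$. Every graph with $\kappa_1\ge\kappa$ satisfies $\kappa_t\ge(1-\kappa)M_t(\kappa)$.*

*(c) For every $\varepsilon>0$ there are weighted paths satisfying these hypotheses with $\kappa_t\le F_t(\kappa)+\varepsilon$ in case (a), and with $\kappa_t\le M_t(\kappa)+\varepsilon$ in case (b).*

We start with the inequality for two sets.

**Lemma 2** *Let $G$ be $\alpha$-lazy and let $0\le\kappa\le\min\{\kappa_1,\alpha\}$. If $d(A)=x$ and $d(B)=y$, then*

$$\psi(A,B)\ge\kappa\big(\sigma(x)+\sigma(y)\big)+\alpha|x-y|.$$

**Proof.** Put $c=d(A\setminus B)$ and $e=d(B\setminus A)$. A direct expansion shows that

$$\sigma(d(A\cap B))+\sigma(d(A\cup B))=\sigma(x)+\sigma(y)-2ce .$$

By laziness the last two terms of (3) sum to at least $\alpha(c+e)=\alpha|x-y|+2\alpha\min\{c,e\}$. Since $\kappa ce\le\alpha\min\{c,e\}$, the claim follows from (3). □

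Iterating Lemma 2 yields a bound on the whole $t$-step kernel, which we prove in the Appendix.

**Proposition 3** *Under the hypotheses of Theorem 1(a), let $p$ be the law (4) with $\kappa$ replaced by $\kappa'=(1-h^2)\kappa$. If $a,b:V\to[0,1]$ have means $x=\langle a,1\rangle$ and $y=\langle b,1\rangle$, then*

$$\langle a,R^tb\rangle-xy\ \le\sum_{\omega\in\{-1,0,1\}^t}\min\big\{p_\omega\,x(1-y),\ p_{-\omega}\,y(1-x)\big\}. \tag{8}$$

**Example 4** Let $0\le\alpha<1$ and $0<\kappa<1-\alpha$. Take $p$ from (4) and put $\theta=p_1/p_{-1}>1$. Fix $k\ge2t$ and consider the path $0,1,\dots,L$ with $L=k+t+1$. Before normalization, give the edge $\{i,i+1\}$ the weight $p_1\theta^i$. Add loops so that each $i<L$ has degree $\theta^i$, and put a very heavy loop at $L$. This graph is $\alpha$-lazy, and at the interior vertices its walk has the law (4).

For $i<L$ we have $w_{i,i+1}-w_{i-1,i}\ge\kappa\,d(i)$, where $w_{-1,0}=0$. Summing over $i\in A$ gives

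$$cut_1(A)\ge\kappa\,d(A)\quad\text{whenever }L\notin A. \tag{9}$$

Hence $\kappa_1\ge\kappa$. For $S=\{0,\dots,k\}$, in unnormalized weights,

$$cut_t(S)=\sum_{j\ge0}\theta^{k-j}P(\Sigma_t>j)=\frac{\theta^k}{1-\theta^{-1}}\,E\big[1-\theta^{-\Sigma_t};\ \Sigma_t>0\big].$$

The expectation equals $F_t(\kappa)$, because $P(\Sigma_t=-m)=\theta^{-m}P(\Sigma_t=m)$. Therefore

$$\frac{cut_t(S)}{d(S)}=\frac{F_t(\kappa)}{1-\theta^{-k-1}}. \tag{10}$$

**Proof of Theorem 1.** Take $a=b=1_S$ in (8) and divide by $\sigma(d(S))$. By (5) the result is $1-Ncut_t(S)\le1-F_t(\kappa')$. Together with the concavity of $F_t$ this proves (a).

For (b) set $\alpha=\kappa/(1+\kappa)$, and let $\tilde G$ be the graph with the same degrees and with walk $\alpha I+(1-\alpha)R$. It is $\alpha$-lazy, and its normalized cuts are at least $(1-\alpha)\kappa=\alpha$. So (a) applies to $\tilde G$ with $h=\kappa$. Since $t$ is odd, $\lambda^t\le(\alpha+(1-\alpha)\lambda)^t$ on $[-1,1]$. Every cut of $G^t$ is therefore at least the same cut of $\tilde G^t$. By (6) and $M_k\ge(k/t)M_t$,

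$$\kappa_t\ge(1-\kappa^2)\,E\,M_K(\kappa)\ge(1-\kappa^2)(1-\alpha)M_t(\kappa)=(1-\kappa)M_t(\kappa).$$

For (c) use Example 4, with $\alpha=0$ in case (b). Take $k$ large, and then make the loop at $L$ so heavy that the normalized degree $d(S)$ is small. Now apply (10). □

**Remark 5** For even $t$ some relation between $\kappa$ and $\alpha$ is necessary. Two vertices joined by an edge, each with a loop carrying the fraction $\alpha$ of its degree, have $\kappa_1=2(1-\alpha)$ and $\kappa_2=4\alpha(1-\alpha)$.

### 3.1 Two steps

For the graph used in [1] we can close the remaining gap in Theorem 1.

**Theorem 6** *Let $0<\kappa\le\alpha$ and $\kappa<1-\alpha$. Every $\alpha$-lazy graph with $\kappa_1\ge\kappa$ satisfies*

$$\kappa_2\ \ge\ \frac{\kappa}{2}\Big(3+\alpha-\sqrt{(1-\alpha)^2+2\kappa^2}\Big).$$

*Equality holds for a weighted path on four vertices.*

**Proof.** Fix a proper nonempty set $S$, and put $x=d(S)$ and $\delta=\kappa\sigma(x)$. Let $m_\pm$ be the positive root of

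$$(1-\alpha)m=\kappa\big(\sigma(x)+\sigma(x\pm m)\big).$$

Comparing the two sides at $m=0$, $m=1-x$ and $m=x$ shows that $m_+<1-x$ and $m_-<x$. The equation also shows that $r_\pm:=\delta/m_\pm\le1$.

Let $g_0$ be the step function on $[0,1]$ with values $1,\ 1-r_-,\ r_+,\ 0$ on the four intervals separated by $x-m_-,\ x,\ x+m_+$. We claim that every set $B$ satisfies

$$links(S,B)\le\int_0^y g_0,\qquad y=d(B). \tag{11}$$

Outside $[x-m_-,x+m_+]$ the integral is $\min\{x,y\}$, and the claim is clear. Inside, Lemma 2 gives

$$links(S,B)\le\tfrac12\big(x+y-\kappa\sigma(x)-\kappa\sigma(y)-\alpha|x-y|\big).$$

The right side is convex in $y$ on each side of $x$. It agrees with the integral at $x-m_-$, $x$ and $x+m_+$, and the integral is linear between these points. This proves (11).

Let $g=R1_S$. For $s\geq 0$, applying (11) to $B=\{g>s\}$ gives $\langle(g-s)_+,1\rangle\le\int(g_0-s)_+$. Integration over $s$ yields $\langle g,g\rangle\le\int g_0^2$. Both functions have mean $x$, so by (1)

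$$Ncut_2(S)\ge\frac1{\sigma(x)}\int g_0(1-g_0)=\kappa\,(2-r_+-r_-).$$

With $b=1-2x$, solving the quadratic equation for $m_\pm$ gives

$$4r_\pm=1-\alpha\mp\kappa b+\sqrt{(1-\alpha)^2+2\kappa^2\mp2(1-\alpha)\kappa b-\kappa^2b^2}.$$

By concavity of the square root, $r_++r_-\le\frac12\big(1-\alpha+\sqrt{(1-\alpha)^2+2\kappa^2}\big)$, with equality at $x=1/2$. The bound follows.

For the example let $m$ be the common value of $m_\pm$ at $x=1/2$. Take a path with degrees $\frac12-m,\ m,\ m,\ \frac12-m$. Give each edge the weight $\kappa\sigma(z)$, where $z$ is the total degree to its left, and fill up the degrees with loops. The inner vertices have loop fraction $\alpha$, and the outer ones have $1-\kappa(\frac12+m)>\alpha$.

The degree of any set is, modulo $1$, a signed sum of the values $z$ of its boundary edges. The $1$-periodic extension of $\sigma$ is even and subadditive, so $\kappa_1=\kappa$. For the left half $S$, the function $R1_S$ has the same distribution as $g_0$, and equality holds. □

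## 4 The N-cut

Let $\phi_t(A)=cut_t(A)/d(A)$. For $2\le N\le|V|$ we consider two quantities.

- The normalized $N$-cut $\nu_N(G^t)$ of [1,9] is the minimum of $\frac1N\sum_i\phi_t(A_i)$ over partitions into $N$ nonempty sets.
- The $N$-way expansion $\rho_N(G^t)$ of [10] is the minimum of $\max_i\phi_t(A_i)$ over families of $N$ disjoint nonempty sets.

The quantity $\rho_2$ is the Cheeger constant studied in [4].

**Theorem 7** *Fix $t\ge1$ and $0<\alpha<1$. There is a constant $C$, independent of $N$, such that every $\alpha$-lazy graph satisfies*

$$\rho_N(G^t)\ge\Big(1-C\sqrt{\rho_N(G)}\Big)\,c_t\,\rho_N(G),\qquad \nu_N(G^t)\ge\Big(\tfrac12-C\sqrt{N\nu_N(G)}\Big)\,c_t\,\nu_N(G).$$

*For each $N$, the leading constant $c_t$ in the first bound is optimal. The leading constant $c_t/2$ in the second cannot be raised above $c_t$.*

To keep the clusters apart we need a local form of Theorem 1. It uses a penalized minimum cut of the kind employed by Andersen and Lang [11], and it is proved in the Appendix.

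**Proposition 8** *Let $G$ be $\alpha$-lazy with $0<\alpha<1$. For every set $S$ and every $\eta>0$,*

$$\min_{A\subset V}\big\{cut_1(A)+\eta\,d(A\triangle S)\big\}\ \le\ \frac{e^{3\eta t/\alpha}}{c_t}\,cut_t(S).$$

**Proof of Theorem 7.** Let $S_1,\dots,S_N$ be disjoint nonempty sets with $\phi_t(S_i)\le\varepsilon$, where $\varepsilon>0$ is small. Put $\eta=\sqrt\varepsilon$ and $f_i(A)=cut_1(A)+\eta\,d(A\triangle S_i)$. Let $A_i$ be a minimizer of $f_i$ of least cardinality.

These sets are disjoint, by the usual argument for isolating cuts [12]. For $i\neq j$ we have

$$f_i(A_i\setminus A_j)+f_j(A_j\setminus A_i)\le f_i(A_i)+f_j(A_j).$$

Indeed, this holds for the cut terms by section 2.1, and for the penalties because a vertex of $A_i\cap A_j$ lies in at most one of $S_i,S_j$. So $A_i\setminus A_j$ also minimizes $f_i$, and minimality forces $A_i\cap A_j=\emptyset$.

By Proposition 8, $d(A_i\triangle S_i)=O(\sqrt\varepsilon)\,d(S_i)$. Thus $A_i$ is nonempty and

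$$\phi_1(A_i)\le\big(1+O(\sqrt\varepsilon)\big)\,\phi_t(S_i)/c_t, \tag{12}$$

with constants depending only on $t$ and $\alpha$.

By (2), an optimal family for $\rho_N(G^t)$ allows $\varepsilon=t\rho_N(G)$, and (12) gives the first bound. An optimal partition for $\nu_N(G^t)$ allows $\varepsilon=tN\nu_N(G)$. In this case add all uncovered vertices to a set $A_j$ of largest degree. The enlarged set has $\phi_1$ at most $\sum_{i\ne j}\phi_1(A_i)$, so the total at most doubles. This gives the second bound. If $\varepsilon$ is zero the bounds are trivial, and if it is not small they hold once $C$ is large.

For the last two claims, glue $N-1$ copies of Example 4 at the vertex $L$. At most one of $N$ disjoint sets contains $L$, so (9) gives $\rho_N(G)\ge\kappa$ and $\nu_N(G)\ge\frac{N-1}N\kappa$. Consider the partition into the copies of $S$ and the remainder. By (10), as $k$ and then the loop at $L$ grow, it gives

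$$\rho_N(G^t)\le F_t(\kappa)+o(1),\qquad \nu_N(G^t)\le\tfrac{N-1}NF_t(\kappa)+o(1).$$

The same partition shows that the two lower bounds for $G$ are asymptotically attained. Since $F_t(\kappa)\le c_t\kappa$ and $\kappa$ is arbitrarily small, the claims follow. □

## 5 Application to the approximate inverse problem

We return to the approximation of [1], with two clusters. Without loops it can fail completely. On a long even cycle the graph $G^2$ is disconnected, and its optimal bipartition cuts every edge of $G$. The next Theorem says how much loops help.

**Theorem 9** *Fix $0<\alpha<1$. Let $G$ be connected and $\alpha$-lazy, let $S$ minimize $Ncut_2$, and let $B=\{Q1_S>1/2\}$. The upper bounds below hold for $\kappa_1$ sufficiently small, with constants depending only on $\alpha$.*

*(a) We have*

$$Ncut_1(S)\le\Big(\frac{1+3\alpha}{\alpha(3+\alpha)}+O(\kappa_1)\Big)\kappa_1 .$$

*If $\alpha\le1/60$, there are graphs with arbitrarily small $\kappa_1$ for which $Ncut_1(S)\ge\big(\frac1{3\alpha}-6\big)\kappa_1$.*

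*(b) One of the sets $S$, $S\cap B$, $S\cup B$ has*

$$Ncut_1\le\Big(\frac2{1+\alpha}+O(\kappa_1)\Big)\kappa_1 .$$

*For every $\varepsilon>0$ there are graphs with arbitrarily small $\kappa_1$ in which every set $A$ with $d(A\triangle S)\le1/4$ has $Ncut_1(A)\ge\big(\frac2{1+\alpha}-\varepsilon\big)\kappa_1$.*

The factor in (a) is at most $\frac1{3\alpha}+1$, so the worst-case loss is $\frac1{3\alpha}+O(1)$.

**Proof of the upper bounds.** Let $q_1$ and $q_2$ be the cut functions of $Q$ and $Q^2$. Then

$$cut_1=(1-\alpha)q_1,\qquad cut_2=(1-\alpha)\Phi,\qquad \Phi:=2\alpha q_1+(1-\alpha)q_2 .$$

Put $g=Q1_S$, $T_1=S\cap B$ and $T_2=S\cup B$, and let $\psi=\psi(S,B)$ be computed for $Q$. By the choice of $B$ and by (1),

$$\psi=\langle\min\{g,1-g\},1\rangle\le2q_2(S).$$

Hence (3) gives

$$q_1(T_1)+q_1(T_2)\le2q_2(S). \tag{13}$$

Next let $g'=Q1_B$. By (1),

$$q_2(B)=\langle g',1-g'\rangle\le\langle g',1_{S^c}\rangle+\langle1-g',1_S\rangle=\psi.$$

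Submodularity of $q_2$ now gives

$$q_2(T_1)+q_2(T_2)\le q_2(S)+q_2(B)\le3q_2(S). \tag{14}$$

The normalizations of the three sets are nearly equal. Indeed, $Ncut_2(S)\le2\kappa_1$ by (2), so

$$d(S\triangle B)\le2\langle|g-1_S|,1\rangle=4q_1(S)=O(\kappa_1)\,\sigma(d(S)).$$

Thus $\sigma(d(T_i))=(1+O(\kappa_1))\,\sigma(d(S))$.

By (13), one of the three sets has $q_1\le\min\{q_1(S),q_2(S)\}\le\Phi(S)/(1+\alpha)$. Its $Ncut_1$ is at most $(1+O(\kappa_1))\,Ncut_2(S)/(1+\alpha)$. This proves the bound in (b).

For (a) we use the optimality of $S$ together with (13) and (14):

$$2\Phi(S)\le(1+O(\kappa_1))\big(\Phi(T_1)+\Phi(T_2)\big)\le(3+\alpha+O(\kappa_1))\,q_2(S).$$

This rearranges to $4\alpha q_1(S)\le(1+3\alpha+O(\kappa_1))\,q_2(S)$. Therefore

$$\frac{cut_2(S)}{cut_1(S)}=2\alpha+(1-\alpha)\frac{q_2(S)}{q_1(S)}\ge\frac{2\alpha(3+\alpha)}{1+3\alpha}-O(\kappa_1).$$

Combining this with $Ncut_2(S)\le2\kappa_1$ gives the bound in (a). □

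### 5.1 Illustrative examples

Two examples complete the proof of Theorem 9. In both, $Q$ is the walk on a path $s_0,s_1,v_1,\dots,v_r,s_2$, and $R=\alpha I+(1-\alpha)Q$. Each $s_i$ carries a loop of weight $T\to\infty$, and the edge $s_0s_1$ has weight $\gamma$.

A set that splits $\{s_0,s_1,s_2\}$ has $\sigma(d(A))\to2/9$, and its normalized cuts tend to zero. The normalized cuts of all other sets stay away from zero. In the limit, therefore, $Ncut_1$ and $Ncut_2$ rank the splitting sets according to $q_1$ and $\Phi$. We compute these in unnormalized weights.

By (1), a vertex $v_i$ with incident weights $a,b$ contributes $ab/(a+b)$ to $q_2$ if its two neighbors are separated, and zero otherwise. A vertex $s_i$ contributes, in the limit, the weight of the cut edges at it. Cutting only $s_0s_1$ thus gives $q_1=\gamma$ and $\Phi=2\gamma$. Any set that cuts this edge has $\Phi\ge2\gamma$.

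**Example 10** Let $\alpha\le1/60$, $\gamma=3/4$ and $r=4$. Give the edges from $s_1$ to $s_2$ the weights $1,1,M,1,1$, where $M=\frac1{4\alpha}-4$. The set $\{s_0,s_1,v_1,v_3\}$ has $q_1=M+2$ and $q_2=1$. Hence it has $\Phi=\frac32-5\alpha<2\gamma$.

Now suppose that a set separates $s_1$ from $s_2$ and keeps $v_2,v_3$ together. By symmetry we may assume that these two vertices lie opposite to $s_1$. Then $v_1$ contributes $1/2$ to $q_2$. In addition, either $v_2$ contributes $M/(M+1)$ or $s_1$ contributes $1$. Since $q_1\ge1$ and $1/(M+1)\le5\alpha$,

$$\Phi\ge2\alpha+(1-\alpha)\big(\tfrac32-5\alpha\big)>\tfrac32-5\alpha .$$

So for large $T$ every optimal set of $G^2$ cuts the edge of weight $M$. Its loss is at least $M/\gamma-o(1)=\frac1{3\alpha}-\frac{16}3-o(1)$.

**Example 11** Let $r=2$, give the three edges from $s_1$ to $s_2$ weight $1$, and take $\gamma$ slightly above $(1+\alpha)/2$. Cutting the middle one of these edges gives $q_1=q_2=1$, so $\Phi=1+\alpha<2\gamma$. An optimal set $S$ of $G^2$ therefore separates $s_1$ from $s_2$.

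Since $d(s_i)\to1/3$, every $A$ with $d(A\triangle S)\le1/4$ separates them too. Thus $q_1(A)\ge1$, and the loss is at least $1/\gamma-o(1)$.

## 6 Conclusions

For lazy graphs with a small normalized cut, replacing $G$ by $G^2$ multiplies the optimal value by a factor between $1+\alpha$ and $2$, up to lower order terms. The partition itself can be worse than this suggests, by a factor of about $1/(3\alpha)$. A majority vote removes the excess. For $\alpha=1/2$ the loss is at most $10/7$ before the vote, and its worst case after the vote is exactly $4/3$, both in the limit of small cuts.

Three gaps remain. For $t\ge3$ the extremal value is known only up to the factors in Theorem 1. For partitions into $N\ge3$ sets the constant in Theorem 7 is known only within a factor of two. The loss in Theorem 9(a) is determined only up to an additive constant.

## 7 Appendix

**Proof of Proposition 3.** First let $t=1$, $a=1_A$ and $b=1_B$. Put $u=x(1-y)$ and $v=y(1-x)$. Then

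$$u-v=x-y,\qquad u+v\le1,\qquad\sigma(x)+\sigma(y)=u+v-(u-v)^2 .$$

The left side of (8) is $\frac12(u+v-\psi(A,B))$. The right side is $\frac12\big(u+v-\sum_j|p_ju-p_{-j}v|\big)$. Using $|r|+|s|=\max\{|r+s|,|r-s|\}$ for the terms $j=\pm1$, we find

$$\sum_j|p_ju-p_{-j}v|=\max\big\{|u-v|,\ \kappa'(u+v)+\alpha|u-v|\big\}.$$

We must show that $\psi(A,B)$ is at least this maximum. The bound $\psi(A,B)\ge|u-v|$ always holds, because $links(A,B)\le\min\{x,y\}$. If the second entry is the larger one, then $|u-v|\le h(u+v)$. It follows that $\sigma(x)+\sigma(y)\ge(1-h^2)(u+v)$, and Lemma 2 gives the required bound.

The right side of (8) is concave in $x$ for fixed $y$, and concave in $y$ for fixed $x$. Write $a=\int_0^11_{\{a>s\}}ds$, and likewise for $b$. Jensen's inequality then extends the case $t=1$ to all $a$ and $b$.

Now assume (8) for $t$. Put $g=Ra$ and $X_s=d(\{g>s\})$, so that $\int_0^1X_s\,ds=x$. Applying (8) to each level set of $g$ gives

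$$\langle a,R^{t+1}b\rangle-xy\le\sum_\omega\int_0^1\min\{\mu_\omega X_s,\ \nu_\omega(1-X_s)\}\,ds,$$

where $\mu_\omega=p_\omega(1-y)$ and $\nu_\omega=p_{-\omega}\,y$.

Fix $\omega$, drop the subscript, and put $z=\nu/(\mu+\nu)$. The integrand equals $(\mu+\nu)\big(\min\{X_s,z\}-X_sz\big)$. Let $c:V\to[0,1]$ be the function of mean $z$ obtained by filling the vertices in decreasing order of $g$. Then $\langle1_{\{g>s\}},c\rangle=\min\{X_s,z\}$ for every $s$. The integral is therefore $(\mu+\nu)\big(\langle a,Rc\rangle-xz\big)$. By the case $t=1$, it is at most

$$(\mu+\nu)\sum_j\min\{p_j\,x(1-z),\ p_{-j}\,z(1-x)\}=\sum_j\min\{p_jp_\omega\,x(1-y),\ p_{-j}p_{-\omega}\,y(1-x)\}.$$

Summing over $\omega$ gives (8) for $t+1$. □

**Proof of Proposition 8.** Let $\mu$ be the minimum, which we may assume positive. Form a graph $G'$ by adding two vertices $s,s'$, each with a loop of weight $T$. Join each $i\in S$ to $s$, and each $i\notin S$ to $s'$, by an edge of weight $\eta\,d(i)$. Let $Z$ be the sum of the degrees of $G'$, and let $cut'_t$ denote unnormalized cuts of its powers. For large $T$ the graph $G'$ is $\alpha'$-lazy with $\alpha'=\alpha/(1+\eta)$.

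For $A\subset V$ we have

$$cut_1'(A\cup\{s\})=cut_1(A)+\eta\,d(A\triangle S)\ge\mu.$$

So every set that separates $s$ from $s'$ has normalized cut at least $4\mu/Z$. Every other proper nonempty set has normalized cut at least $\eta/(1+\eta)$. For large $T$, Theorem 1(a) therefore applies to $G'$ with $\kappa=4\mu/Z$. The set $S'=S\cup\{s\}$ carries a fraction of the total degree that tends to $1/2$. Letting $T\to\infty$ we obtain

$$\liminf\ cut_t'(S')\ge c_t(\alpha')\,\mu\ge(1+\eta)^{-t}c_t(\alpha)\,\mu, \tag{15}$$

where the last inequality is read off term by term from the sum in (7).

It remains to bound $cut'_t(S')$, the total weight of the $t$-step walks from $S'$ to its complement. Walks that enter $\{s,s'\}$ from $V$ and later return to $V$ have total weight $O(1/T)$. Every other walk consists of three parts: a possibly empty stay at $s$, then $k$ steps inside $V$ leading from $S$ to $V\setminus S$, and then a possibly empty stay at $s'$.

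- If both stays are empty, the total weight is $(1+\eta)^{1-t}cut_t(S)\le cut_t(S)$.
- If exactly one is nonempty, there are at most $2t$ choices of the stay and its length. Each has weight at most $\eta\,cut_k(S)$.
- If both are nonempty, there are at most $t^2$ choices of the two lengths. Each has weight at most $\eta^2cut_k(S)$.

By (2), $cut_k(S)\le cut_t(S)/\alpha$. Hence

$$\limsup\ cut'_t(S')\le(1+\eta t/\alpha)^2\,cut_t(S).$$

Together with (15) this proves the Proposition. □

## References

[1] T. Gedeon, A. E. Parker, C. Campion and Z. Aldworth, Annealing and the normalized N-cut, *Pattern Recognition* 41 (2008).

[2] J. Shi and J. Malik, Normalized cuts and image segmentation, *IEEE Trans. Pattern Anal. Mach. Intell.* 22 (2000) 888–905.

[3] F. Bauer and J. Jost, Bipartite and neighborhood graphs and the spectrum of the normalized graph Laplace operator, *Comm. Anal. Geom.* 21 (2013); arXiv:0910.3118.

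[4] T. C. Kwok and L. C. Lau, Lower bounds on expansions of graph powers, *Proc. APPROX/RANDOM*, 2014.

[5] L. Lovász and M. Simonovits, The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume, *Proc. FOCS*, 1990.

[6] B. Morris and Y. Peres, Evolving sets, mixing and heat kernel bounds, *Probab. Theory Related Fields* 133 (2005) 245–266.

[7] R. Montenegro, Sharp edge, vertex, and mixed Cheeger inequalities for finite Markov kernels, *Electron. Commun. Probab.* 12 (2007) 377–389.

[8] D. Blackwell, Equivalent comparisons of experiments, *Ann. Math. Statist.* 24 (1953) 265–272.

[9] S. X. Yu and J. Shi, Multiclass spectral clustering, *Proc. ICCV*, 2003.

[10] J. R. Lee, S. Oveis Gharan and L. Trevisan, Multi-way spectral partitioning and higher-order Cheeger inequalities, arXiv:1111.1055.

[11] R. Andersen and K. Lang, An algorithm for improving graph partitions, *Proc. SODA*, 2008.

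[12] E. Dahlhaus, D. S. Johnson, C. H. Papadimitriou, P. D. Seymour and M. Yannakakis, The complexity of multiterminal cuts, *SIAM J. Comput.* 23 (1994) 864–894.
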